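# Estimation for Multi-Layer Gaussian and Invertible Networks: The Cost of Depth for ML-GAMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** ML-GAMP estimates the input of an $L$-layer network with i.i.d. Gaussian weights by sweeping backward and forward through the layers. We determine how its cost grows with $L$ in two classes of networks, letting the widths tend to infinity first. For a standard Gaussian input and linear layers, with arbitrary width ratios and Gaussian noise levels, the mean squared error (MSE) after $T$ sweeps exceeds its limit by at most $L(L+1)/(2(T+L))$. For square noiseless layers with smooth bi-Lipschitz activations and a regular prior of Fisher information $J$, the MSE is asymptotic to $L(L+1)/(2JT)$, whatever the activations.

We then prove lower bounds for a Gaussian input and square noiseless linear layers. Among all adaptive randomized estimators, $\Theta(L^3/\varepsilon)$ products with the weight matrices and their transposes are necessary and sufficient to reach MSE $\varepsilon\le 1/2$. ML-GAMP is within a factor $3.7$ of the optimum as $\varepsilon\to0$. An estimator that multiplies only by the end-to-end matrix and its transpose needs at least $\frac12((4\varepsilon)^{-(L+1)/2}-1)$ products. One that treats the layers one at a time, from the output down, needs at least $(2\varepsilon)^{-2^{L-1}}$.

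## I. Introduction

### A. Problem Statement and Recap on ML-GAMP

We consider the multi-layer generalized linear model

$$
\mathbf z^{(\ell)}=\mathbf H^{(\ell)}\mathbf x^{(\ell)},\qquad 
\mathbf x^{(\ell+1)}=\varphi_\ell(\mathbf z^{(\ell)})+\sigma_\ell\boldsymbol\xi^{(\ell)},\qquad 1\le\ell\le L. \tag{1}
$$

The input $\mathbf x_0=\mathbf x^{(1)}$ has i.i.d. entries, and $\mathbf y=\mathbf x^{(L+1)}$ is observed. The matrix $\mathbf H^{(\ell)}\in\mathbb R^{N_{\ell+1}\times N_\ell}$ has i.i.d. $\mathcal N(0,1/N_{\ell+1})$ entries and $\boldsymbol\xi^{(\ell)}$ is standard Gaussian. The input, matrices and noises are independent. The error of an estimate is $\|\hat{\mathbf x}-\mathbf x_0\|^2/N_1$. Throughout, the widths tend to infinity first, with $N_{\ell+1}/N_\ell\to\alpha_\ell\in(0,\infty)$, while the depth and the number of matrix–vector products stay fixed.

We study two classes and their intersection.

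- **Gaussian networks.** The prior is $\mathcal N(0,1)$ and each $\varphi_\ell$ is the identity. The ratios $\alpha_\ell$ and the noise levels $\sigma_\ell\ge0$ are arbitrary.
- **Invertible networks.** All widths are equal and all $\sigma_\ell=0$. Each $\varphi_\ell$ is $C^2$, with $\varphi_\ell'$ between two positive constants and $\varphi_\ell''$ bounded. The prior is *regular*: it is the law of a polynomially bounded function of a standard Gaussian, and it has an absolutely continuous density $p$ with $J=\int (p')^2/p<\infty$.
- **The product network.** This belongs to both classes: $\mathbf y=\mathbf A\mathbf x_0$, where $\mathbf A=\mathbf H^{(L)}\cdots\mathbf H^{(1)}$ is a product of square matrices.

Zou, Zhang and Yang [1] proposed ML-GAMP for (1). It uses the updates of the earlier ML-AMP [2], arranged as one backward pass followed by one forward pass. They derived its state evolution (SE) heuristically and studied its speed by simulations of up to four layers. The SE of ML-AMP was proved in [3]. These works do not say how many iterations a deep network requires.

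With linear layers it is not even clear that the layers should be kept apart. One could treat $\mathbf A$ as a single matrix and run conjugate gradients, which is worst-case optimal up to constants for a single matrix [4]. We therefore ask: *how many matrix–vector products does depth cost, and how many are saved by interleaving the layers?*

### B. Contributions of This Paper

1\) **The convergence rate of ML-GAMP.** In every Gaussian network, the error after $T$ iterations exceeds its limit by at most $L(L+1)/(2(T+L))$ (Theorem 1). No condition number appears. In every invertible network the error is asymptotic to $L(L+1)/(2JT)$ (Theorem 2), so the constant in the first bound is sharp. For one linear layer, the rate $1/T$ is known from average-case analysis under the Marchenko–Pastur law [5]. To our knowledge, the dependence on depth has not been determined before.

2\) **A matching lower bound.** In the product network, reaching error $\varepsilon\le1/2$ takes $\Theta(L^3/\varepsilon)$ products, with absolute constants (Theorem 3). The optimality of Bayes AMP among single-layer first-order methods [6], [7] compares algorithms at an equal number of iterations. Here the competitor may also distribute its products among the layers as it likes, and the main task is to bound all such schedules at once. We use a rotation argument in the manner of Chewi *et al.* [8], followed by a dissipation inequality for the SE. The latter was suggested by the cubic bound for mass-splitting moves in the overhang problem [9].

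3\) **An exponential advantage for interleaving.** In the product network, the best error with $T$ products by $\mathbf A^\top$, and any fixed number by $\mathbf A$, is of order $T^{-2/(L+1)}$ (Theorem 4). Access to the factors thus reduces the cost from exponential to cubic in $L$. Interlaced Kaczmarz iterations for two factors were studied in [10], with row access and convergence rates that depend on conditioning. We know of no earlier separation in matrix–vector complexity between a product and its factors. ML-VAMP [11] uses singular value decompositions and lies outside this cost model.

## II. ML-GAMP in an Arbitrary Order

### A. Description of the Algorithm

Let $\rho_\ell$ be the limiting second moment of the entries of $\mathbf z^{(\ell)}$. For $0<V\le\rho_\ell$, attach to layer $\ell$ the scalar chain

$$
Z\sim\mathcal N(0,\rho_\ell-V),\quad z=Z+\sqrt V G,\quad x=\varphi_\ell(z)+\sigma_\ell G',\quad R=x+\sqrt\Sigma\,G'', \tag{2}
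$$

with independent standard Gaussians $G,G',G''$. Define

$$
\mathcal B_\ell(V,\Sigma)=\frac{V^2}{V-\operatorname{mmse}(z\mid Z,R)},\qquad 
\mathcal F_{\ell+1}(V,\Sigma)=\frac{\operatorname{mmse}(x\mid Z,R)}{\alpha_{\ell+1}} .
$$

For the input, put $V_0=1$ and $\mathcal F_1(V_0,\Sigma)=\operatorname{mmse}(x_0\mid x_0+\sqrt\Sigma G)/\alpha_1$.

The algorithm starts from $\mathbf m^{(\ell)}=\mathbf 0$, $\mathbf Z^{(\ell)}=\mathbf s^{(\ell)}=\mathbf 0$, $V_\ell=\rho_\ell$ and $\Sigma_\ell=\infty$. The last value means that $\mathbf R^{(\ell)}$ is absent. We fix $\mathbf R^{(L+1)}=\mathbf y$ and $\Sigma_{L+1}=0$. Each layer has two updates, each costing one product. Conditional means are taken coordinatewise in the appropriate chain (2), with the current variances.

**Backward update $\mathsf B_\ell$** (void if $\Sigma_{\ell+1}=\infty$):

$$
\mathbf s^{(\ell)}\leftarrow\frac{\mathbb E[z\mid \mathbf Z^{(\ell)},\mathbf R^{(\ell+1)}]-\mathbf Z^{(\ell)}}{V_\ell},\quad
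\Sigma_\ell\leftarrow\mathcal B_\ell(V_\ell,\Sigma_{\ell+1}),\quad
\mathbf R^{(\ell)}\leftarrow\mathbf m^{(\ell)}+\Sigma_\ell\mathbf H^{(\ell)\top}\mathbf s^{(\ell)} .
$$

**Forward update $\mathsf F_\ell$** (using the prior in place of $\mathbf Z^{(0)}$):

$$
\mathbf m^{(\ell)}\leftarrow\mathbb E[x\mid\mathbf Z^{(\ell-1)},\mathbf R^{(\ell)}],\quad
V_\ell\leftarrow\mathcal F_\ell(V_{\ell-1},\Sigma_\ell),\quad
\mathbf Z^{(\ell)}\leftarrow\mathbf H^{(\ell)}\mathbf m^{(\ell)}-V_\ell\mathbf s^{(\ell)} .
$$

An *order* $w$ is a finite word in these letters. After running $w$, the output is $\mathbb E[x_0\mid\mathbf R^{(1)}]$, and we put $\mathcal E(w)=\alpha_1\mathcal F_1(V_0,\Sigma_1)$.

One iteration of ML-GAMP is $\mathsf B_L\cdots\mathsf B_1\mathsf F_1\cdots\mathsf F_L$. We write $V_\ell(t)$ for the values after $t$ iterations and $\Sigma_\ell(t)$ for those computed from them in the next backward pass. The error after $T$ iterations is $\mathcal E(T)=\alpha_1V_1(T)$.

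**Proposition 1.** *In a Gaussian or invertible network, the error of the output after any fixed order $w$ converges almost surely to $\mathcal E(w)$. The maps $\mathcal F_\ell$ and $\mathcal B_\ell$ are nondecreasing in both arguments.*

<u>Remark 1</u>: This is the scalar-variance algorithm of [1], with a matched initialization and with the averaged variances replaced by their deterministic limits. In a Gaussian network the variances do not depend on the data. With $\sigma_0=0$, they obey

$$
\mathsf B_\ell:\ \Sigma_\ell\leftarrow V_\ell+\sigma_\ell^2+\Sigma_{\ell+1},\qquad
\mathsf F_\ell:\ \frac1{\alpha_\ell V_\ell}\leftarrow\frac1{V_{\ell-1}+\sigma_{\ell-1}^2}+\frac1{\Sigma_\ell}. \tag{3}
$$

<u>Remark 2</u>: The initial state is the largest possible one. By monotonicity, $V_\ell(t)$ and $\Sigma_\ell(t)$ are nonincreasing in $t$. We denote the limit of $\mathcal E(T)$ by $\mathcal E(\infty)$.

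### B. Derivation of the SE

We use Yang's master theorem [12, Theorem 2.10, and Appendix F for unequal widths]. Consider a fixed computation built from independent standard Gaussian vectors, polynomially bounded coordinatewise maps, and products with the matrices. Give each vector a scalar random variable by applying the same maps and the rules

$$
\mathbf H^{(\ell)}\mathbf p\mapsto\Gamma_\ell(p)+\frac1{\alpha_\ell}\sum_q q\,\mathbb E\frac{\partial p}{\partial\Gamma'_\ell(q)},\qquad
\mathbf H^{(\ell)\top}\mathbf q\mapsto\Gamma'_\ell(q)+\sum_p p\,\mathbb E\frac{\partial q}{\partial\Gamma_\ell(p)}. \tag{4}
$$

The sums run over earlier products. The $2L$ families $\Gamma_\ell,\Gamma'_\ell$ are centered Gaussian, and are independent of one another and of the initial variables. Their covariances are $\mathbb E\,\Gamma_\ell(p)\Gamma_\ell(\tilde p)=\mathbb E[p\tilde p]/\alpha_\ell$ and $\mathbb E\,\Gamma'_\ell(q)\Gamma'_\ell(\tilde q)=\mathbb E[q\tilde q]$. The theorem states that coordinate averages of polynomially bounded functions converge almost surely to the corresponding expectations.

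Our conditional means are polynomially bounded. In Gaussian networks they are linear. In invertible networks, tilting a law by $e^{-(R-x)^2/2\Sigma}$ can only lower the mean of $(R-x)^2$. This bounds the posterior second moments of $x$ and of $z=\varphi_\ell^{-1}(x)$ by polynomials in $(Z,R)$.

**<u>Step 1</u>: Track the scalar variables.** We have $z^{(\ell)}=\Gamma_\ell(x^{(\ell)})$. We show by induction over the updates that

- $Z^{(\ell)}=\Gamma_\ell(m^{(\ell)})$, with $\mathbb E[m^{(\ell)}x^{(\ell)}]=\mathbb E(m^{(\ell)})^2=\alpha_\ell(\rho_\ell-V_\ell)$;
- if $\Sigma_\ell<\infty$, then $R^{(\ell)}=x^{(\ell)}+\Sigma_\ell\Gamma'_\ell(s^{(\ell)})$, with $\mathbb E(s^{(\ell)})^2=1/\Sigma_\ell$.

Under these hypotheses, $(Z^{(\ell)},z^{(\ell)},x^{(\ell+1)},R^{(\ell+1)})$ has the law (2).

In $\mathsf B_\ell$, the identity $\partial_Z\mathbb E[z\mid Z,R]=\operatorname{Var}(z\mid Z,R)/V_\ell$ gives $\mathbb E\,\partial_Zs=-1/\Sigma_\ell$. Gaussian integration by parts in $z-Z$ gives

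$$
\mathbb E\,\partial_zs=\mathbb E[s(z-Z)]/V_\ell=\mathbb Es^2=1/\Sigma_\ell .
$$

By (4), $\mathbf H^{(\ell)\top}\mathbf s\mapsto\Gamma'_\ell(s)+(x^{(\ell)}-m^{(\ell)})/\Sigma_\ell$. This restores the second hypothesis.

In $\mathsf F_\ell$, we have $\partial_Rm=\operatorname{Var}(x\mid Z,R)/\Sigma_\ell$, so $\mathbf H^{(\ell)}\mathbf m\mapsto\Gamma_\ell(m)+V_\ell s$. This also holds when $\Sigma_\ell=\infty$, since then $s=0$. The moment identities hold because $m$ is a conditional mean. This restores the first hypothesis, and the error formula follows.

**<u>Step 2</u>: Check monotonicity.** Increasing $V$ or $\Sigma$ degrades $Z$ or $R$, so only the dependence of $\mathcal B_\ell$ on $V$ needs an argument. It is clear from (3) in Gaussian networks. In invertible networks, $\mathcal B_\ell(V,0)=V$. For $\Sigma>0$, integration by parts gives

$$
\frac1{\mathcal B_\ell(V,\Sigma)}=\mathbb E\big(\mathbb E[W\mid Z,R]\big)^2,\qquad W=\frac{\varphi_\ell'(z)(R-\varphi_\ell(z))}{\Sigma}.
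$$

The variable $W$ does not involve $Z$, and the law of $(z,R)$ does not depend on $V$. By Jensen's inequality, degrading $Z$ cannot increase the right side. ∎

## III. ML-GAMP: Convergence Rate

### A. Results of the Analysis

Put

$$
c_\ell=\ell+(\ell+1)+\dots+L,\qquad c_{L+1}=0,
$$

so that $c_1=L(L+1)/2$ and $c_\ell-c_{\ell+1}=\ell$.

**Theorem 1.** *In every Gaussian network and for every $T\ge0$,*

$$
\mathcal E(T)-\mathcal E(\infty)\le\big(1-\mathcal E(\infty)\big)\frac{L(L+1)}{2(T+L)} .
$$

**Theorem 2.** *In an invertible network, let $\kappa_1=J$ and $\kappa_{\ell+1}=\mathbb E[\varphi_\ell'(\sqrt{\rho_\ell}\,G)^{-2}]$. Then*

$$
\lim_{T\to\infty}T^\ell V_\ell(T)=\prod_{k=1}^{\ell}\frac{c_k}{\kappa_k},\qquad 1\le \ell\le L .
$$

*In particular,* $\displaystyle\mathcal E(T)\sim\frac{L(L+1)}{2JT}$.

<u>Remark 3</u>: The product network has $J=1$, so the constant in Theorem 1 cannot be lowered at any depth. When $\sigma_L>0$, the value $\mathcal E(\infty)$ in Theorem 1 is the limiting MMSE (Remark 6).

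<u>Remark 4</u>: The layers converge at different powers of $T$, with error of order $T^{-\ell}$ in layer $\ell$. The activations change the constants of the hidden layers but not that of the input.

<u>Remark 5</u>: ML-AMP [2] corresponds to the order $\mathsf B_L\cdots\mathsf B_1\mathsf F_L\cdots\mathsf F_1$. The proof of Theorem 2 applies to it unchanged. In invertible networks, the two algorithms therefore share the same leading term.

### B. Derivation Details

**<u>Step 1</u>: Prove Theorem 1.** First let $\sigma_L>0$. The limits $V_\ell^*,\Sigma_\ell^*$ are then positive and form a fixed point of (3). Put

$$
a_\ell(t)=\frac{V_\ell(t)}{V_\ell^*},\quad b_\ell(t)=\frac{\Sigma_\ell(t)}{\Sigma_\ell^*},\quad 
u_\ell=\frac{\Sigma_\ell^*}{V_{\ell-1}^*+\sigma_{\ell-1}^2+\Sigma_\ell^*}\in(0,1),
$$

with $a_0=1$. Note that $u_1=\mathcal E(\infty)$. Since $a_\ell\ge1$, we have $V_\ell+\sigma_\ell^2\le a_\ell(V_\ell^*+\sigma_\ell^2)$. Hence (3) gives

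$$
b_L(t)\le a_L(t),\qquad b_\ell(t)\le(1-u_{\ell+1})a_\ell(t)+u_{\ell+1}b_{\ell+1}(t)\quad(\ell<L), \tag{5}
$$

$$
\frac1{a_\ell(t+1)}\ge\frac{u_\ell}{a_{\ell-1}(t+1)}+\frac{1-u_\ell}{b_\ell(t)}. \tag{6}
$$

The initial state satisfies $a_\ell(0)\le a_{\ell-1}(0)/u_\ell$.

Let $\omega_\ell(t)=\min\{1,c_\ell/(t+L)\}$, which is nonincreasing in $\ell$. Define $D_0=1$ and

$$
u_\ell D_\ell(t)=D_{\ell-1}(t)\big[u_\ell+(1-u_\ell)\omega_\ell(t)\big]. \tag{7}
$$

We claim that $a_\ell(t)\le D_\ell(t)$ for all $\ell$ and $t$. This holds at $t=0$, because $c_\ell\ge L$ gives $\omega_\ell(0)=1$ for $\ell\le L$. Suppose it holds at time $t$.

For the backward pass, we show by downward induction that $(1-\omega_{\ell+1})b_\ell\le D_\ell$ at time $t$. This is clear for $\ell=L$. For $\ell<L$, use (5), the inequality $\omega_{\ell+1}\ge\omega_{\ell+2}$, and (7):

$$
(1-\omega_{\ell+1})b_\ell\le(1-\omega_{\ell+1})(1-u_{\ell+1})D_\ell+u_{\ell+1}D_{\ell+1}=D_\ell .
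$$

For the forward pass, suppose that $a_{\ell-1}(t+1)\le D_{\ell-1}(t+1)$. Then (6) and (7) give

$$
\frac{D_\ell(t+1)}{a_\ell(t+1)}\ge u_\ell+(1-u_\ell)\left[\omega_\ell(t+1)+\big(1-\omega_{\ell+1}(t)\big)\frac{D_\ell(t+1)}{D_\ell(t)}\right].
$$

It suffices to show that the bracket is at least $1$. This is immediate if $\omega_\ell(t+1)=1$. Otherwise put $\tau=t+L$, so that $c_\ell<\tau+1$ and $c_{\ell+1}<\tau$. Since $\omega_k(t+1)\ge\frac{\tau}{\tau+1}\omega_k(t)$ for all $k$, we have $D_\ell(t+1)/D_\ell(t)\ge(\frac\tau{\tau+1})^\ell$. By Bernoulli's inequality, the bracket is at least

$$
\frac{c_\ell}{\tau+1}+\frac{\tau-c_{\ell+1}}{\tau+1}\Big(1-\frac{\ell-1}{\tau+1}\Big)\ge\frac{c_\ell+\tau-c_{\ell+1}-(\ell-1)}{\tau+1}=1 .
$$

This proves the claim. Thus $\mathcal E(T)=u_1a_1(T)\le u_1+(1-u_1)\omega_1(T)$, which implies the theorem.

Finally, $\mathcal E(T)$ is continuous and nondecreasing in $\sigma_L$, and nonincreasing in $T$. The infima over $\sigma_L>0$ and over $T$ commute, so the bound extends to $\sigma_L=0$. ∎

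**<u>Step 2</u>: Expand the SE of an invertible network near zero.** For $\ell<L$, as $V\to0$ and $\Sigma/V\to0$, we claim that

$$
\mathcal B_\ell(V,\Sigma)=V\Big(1+(\kappa_{\ell+1}+o(1))\frac\Sigma V\Big),\qquad
\mathcal F_{\ell+1}(V,\Sigma)=\Sigma\Big(1-(\kappa_{\ell+1}+o(1))\frac\Sigma V\Big). \tag{8}
$$

Write $\varphi=\varphi_\ell$. The van Trees inequality [13], applied conditionally on $Z$, and the estimator $\varphi^{-1}(R)$ give

$$
\mathbb E\frac1{\Sigma/V+\mathbb E[\varphi'(z)^2\mid Z]}\le\frac{\operatorname{mmse}(z\mid Z,R)}\Sigma\le\frac{\mathbb E(\varphi^{-1}(R)-z)^2}{\Sigma}.
$$

Both sides tend to $\kappa_{\ell+1}$ by dominated convergence. This proves the first formula.

Let $I(\cdot\mid Z)$ denote the Fisher information of a conditional density. Tweedie's formula gives $\operatorname{mmse}(x\mid Z,R)=\Sigma-\Sigma^2\,\mathbb E I(R\mid Z)$. By the Cramér–Rao inequality, and because convolution lowers Fisher information,

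$$
\frac1{\operatorname{Var}(x\mid Z)+\Sigma}\le I(R\mid Z)\le I(x\mid Z)=\mathbb E\left[\frac1{\varphi'(z)^2}\Big(\frac{z-Z}V+\frac{\varphi''(z)}{\varphi'(z)}\Big)^2\,\middle|\,Z\right].
$$

After multiplication by $V$, the expectations of both ends tend to $\kappa_{\ell+1}$. This proves the second formula.

At the input, $I(x_0+\sqrt\Sigma G)\to J$, since Fisher information decreases under convolution and is weakly lower semicontinuous [14]. So the second formula also holds for $\mathcal F_1$, with $V=1$. At the output, $\mathcal B_L(V,0)=V$.

**<u>Step 3</u>: Show that the SE tends to zero.** We use downward induction on $\ell$, starting from $\Sigma_{L+1}=0$. Suppose that $\Sigma_{\ell+1}(t)\to0$. The estimator $\varphi_\ell^{-1}(R)$ shows that $\operatorname{mmse}(z\mid Z,R)\le C\Sigma$, so $\mathcal B_\ell(V,\Sigma_{\ell+1}(t))\to V$ for each fixed $V$. By monotonicity, $\Sigma_\ell(\infty)\le V_\ell(t_1)$ for every $t_1$, and hence $\Sigma_\ell(\infty)\le V_\ell(\infty)$.

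Linear estimation from $R$ alone gives $V_\ell(t+1)\le\rho_\ell\Sigma_\ell(t)/(\rho_\ell+\Sigma_\ell(t))$. Therefore

$$
V_\ell(\infty)\le\frac{\rho_\ell V_\ell(\infty)}{\rho_\ell+V_\ell(\infty)} .
$$

This forces $V_\ell(\infty)=\Sigma_\ell(\infty)=0$.

**<u>Step 4</u>: Prove Theorem 2.** Fix $\gamma>0$, and put $U_\ell(t)=\prod_{k\le\ell}\gamma c_k/(\kappa_kt)$ and $U_0=1$. Apply one iteration to the state $U(t)$ and let $t\to\infty$. By (8), the backward pass gives

$$
\Sigma_\ell=U_\ell(t)\Big(1+\frac{\gamma c_{\ell+1}+o(1)}t\Big).
$$

The forward pass then gives

$$
V_\ell=\Sigma_\ell\Big(1-\frac{\gamma c_\ell+o(1)}t\Big)=U_\ell(t)\Big(1-\frac{\gamma\ell+o(1)}t\Big).
$$

On the other hand, $U_\ell(t+1)=U_\ell(t)(1-(\ell+o(1))/t)$. So there is a $t_0$, with $U_\ell(t_0)\le\rho_\ell$ for all $\ell$, such that for $t\ge t_0$ the image of $U(t)$ lies below $U(t+1)$ if $\gamma>1$ and above it if $\gamma<1$.

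If $\gamma>1$, Step 3 gives a $T_0$ with $V(T_0)\le U(t_0)$. Monotonicity then yields $V(T_0+j)\le U(t_0+j)$ for all $j$. If $\gamma<1$, then $V(0)\ge U(t_0)$ yields $V(j)\ge U(t_0+j)$. Letting $j\to\infty$ and then $\gamma\to1$ proves the theorem. ∎

## IV. Lower Bounds for General Estimators

### A. Results of the Analysis

An *$n$-product estimator* knows $\mathbf y$ and the model. It may request at most $n$ products of a vector with some $\mathbf H^{(\ell)}$ or $\mathbf H^{(\ell)\top}$, recorded as $\mathsf F_\ell$ or $\mathsf B_\ell$ respectively. It has no other access to the matrices. Its requests and its output are arbitrary measurable functions of $\mathbf y$, earlier answers and independent randomness.

An estimator *reaches* $\varepsilon$ if, for every $\delta>0$, its error is at most $\varepsilon+\delta$ with probability tending to one. Let $n^*(L,\varepsilon)$ be the least $n$ for which this is possible in the product network.

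**Proposition 2.** *Fix a Gaussian network, $n$ and $\delta>0$. With probability tending to one, the error of any $n$-product estimator is at least $(1-\delta)\mathcal E(w)$, where $w$ is the possibly random order of its requests.*

**Theorem 3.** *In the product network, for all $L\ge1$, $\varepsilon\in(0,1)$ and $u\in[2\varepsilon-\varepsilon^2,1)$,*

$$
L(L+1)^2\,\frac{(1-u)^2\log^2(u/\varepsilon)}{2u}\le n^*(L,\varepsilon)\le\frac{L^2(L+1)}\varepsilon . \tag{9}
$$

*The upper bound is achieved by ML-GAMP. In particular,*

$$
n^*(L,\varepsilon)\ge\frac{L(L+1)^2}{400\,\varepsilon}\quad(\varepsilon\le\tfrac12),\qquad
n^*(L,\varepsilon)\ge\frac{2(1-e^2\varepsilon)^2}{e^2}\,\frac{L(L+1)^2}{\varepsilon}\quad(\varepsilon<e^{-2}).
$$

As $\varepsilon\to0$, the ratio of the upper bound to the last lower bound tends to $e^2L/(2(L+1))<3.7$.

**Theorem 4.** *Consider the product network.*

*(a) Suppose the matrices are accessed only through $T$ products with $\mathbf A^\top$ and any fixed number of products with $\mathbf A$. The least error $\lambda_T$ that can be reached satisfies*

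$$
\tfrac14(2T+1)^{-2/(L+1)}\le\lambda_T\le2(T+1)^{-2/(L+1)} .
$$

*(b) Suppose that, for every $\ell<L$, all requests to layer $\ell+1$ precede all requests to layer $\ell$. Then reaching $\varepsilon<1$ requires $n\ge(2\varepsilon)^{-2^{L-1}}$ products.*

<u>Remark 6</u>: In a Gaussian network with $\sigma_L>0$, the limiting MMSE is $\mathcal E(\infty)$. To see this, write the posterior mean as $\mathbf A^\top\mathbf C^{-1}\mathbf y$, where $\mathbf A=\mathbf H^{(L)}\cdots\mathbf H^{(1)}$ and $\mathbf C$ is the covariance of $\mathbf y$ given the matrices. With probability tending to one, $\|\mathbf A\|$ is bounded and the spectrum of $\mathbf C$ lies in a fixed compact subset of $(0,\infty)$. Approximating $\mathbf C^{-1}$ by a polynomial in $\mathbf C$ therefore approximates the posterior mean with finitely many products. Every order has $\mathcal E(w)\ge\mathcal E(\infty)$, because no update takes the state below the fixed point. Proposition 2 now gives the lower bound. For the upper bound, project the output of ML-GAMP onto the ball of radius $2\sqrt{N_1}$, which makes its error uniformly integrable.

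<u>Remark 7</u>: The separation survives output noise. Add noise of variance $\sigma^2$ to the output of the product network. Solving (3) shows that the MMSE is the root $u\in(0,1)$ of $u^{L+1}=\sigma^2(1-u)$. For fixed $L$ and $\sigma\to0$, Theorem 1 shows that ML-GAMP reaches $2u$ in $O(\sigma^{-2/(L+1)})$ iterations. Access through $\mathbf A$ requires $\Omega(\sigma^{-1})$ products, by Theorem 4(a), since an estimator could add the noise itself. In terms of the condition number $\kappa\asymp\sigma^{-2}$ of $\mathbf A^\top\mathbf A+\sigma^2\mathbf I$, the two costs are $\kappa^{1/(L+1)}$ and $\kappa^{1/2}$.

### B. Derivation Details

Steps 1–3 prove Proposition 2, Steps 4–5 prove Theorem 3, and Steps 6–7 prove Theorem 4. We call $\mathbb R^{N_\ell}$ *level $\ell$*.

**<u>Step 1</u>: Reduce to linear combinations.** Condition on the internal randomness of the estimator. The group $\prod_\ell O(N_\ell)$ acts on an instance by

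$$
\mathbf x_0\mapsto\mathbf O_1\mathbf x_0,\qquad
\mathbf H^{(\ell)}\mapsto\mathbf O_{\ell+1}\mathbf H^{(\ell)}\mathbf O_\ell^\top,\qquad
\boldsymbol\xi^{(\ell)}\mapsto\mathbf O_{\ell+1}\boldsymbol\xi^{(\ell)},
$$

and preserves its law. The *transcript* is the list consisting of $\mathbf y$, the queries and the answers so far.

Given the transcript, the law of the instance is invariant under the subgroup that fixes every vector in it. This follows by induction. A new query reveals nothing. A new answer, like $\mathbf y$, is an equivariant function of the instance. Conditioning an invariant law on an equivariant function leaves it invariant under the stabilizer of the observed value.

Now run the estimator on a rotated copy of the instance, starting with all $\mathbf O_\ell=\mathbf I$. Suppose it prepares a query $\mathbf v$ at level $\ell$ outside the span $S$ of the transcript vectors at that level. Draw a fresh standard Gaussian *seed* $\boldsymbol\zeta$. Let $\mathbf M$ be the reflection exchanging the normalized projections of $\mathbf v$ and $\mathbf O_\ell\boldsymbol\zeta$ onto $S^\perp$. Replace $\mathbf O_\ell$ by $\mathbf M\mathbf O_\ell$, and then answer the query. Treat the final output as one more query at level 1.

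The reflection fixes the transcript. Given the transcript, it is independent of the rotated instance, because $\mathbf O_\ell\boldsymbol\zeta$ is a fresh standard Gaussian vector. The joint law of the transcript and the rotated instance is therefore that of a true run.

Pull all vectors back by the matrices $\mathbf O_\ell^\top$. Each query becomes a linear combination of earlier vectors and a seed. Each answer becomes a product with the original matrix, and the error is unchanged. So we may assume that all queries and the output are linear combinations of $\mathbf y$, earlier answers and at most $n+1$ seeds per level. The coefficients may depend arbitrarily on the data.

**<u>Step 2</u>: Pass to a formal model.** We use a finite part of the Fock-space model of free probability [15]. The *sources* are $\mathbf x_0$, the noise vectors and the seeds, and each source is a *symbol* at its level. A symbol $h$ at level $\ell$ produces a symbol ${\uparrow}h$ at level $\ell+1$ and a symbol ${\downarrow}h$ at level $\ell-1$, when those levels exist. The vectors they represent are defined recursively by

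$$
\mathbf H^{(\ell)}h={\uparrow}h+\begin{cases}h'/\alpha_\ell,&h={\downarrow}h',\\0,&\text{otherwise},\end{cases}
\qquad
\mathbf H^{(\ell)\top}h={\downarrow}h+\begin{cases}h',&h={\uparrow}h',\\0,&\text{otherwise}.\end{cases} \tag{10}
$$

By (4) and induction on the number of arrows, the scalar variables of ${\uparrow}h$ and ${\downarrow}h$ are $\Gamma_\ell(h)$ and $\Gamma'_{\ell-1}(h)$. The same induction shows that distinct symbols at one level are orthogonal in the limit. Extend the arrows linearly, and write $|\cdot|$ for the limiting norm on formal combinations of symbols. Sources have norm one, and for $k$ at level $\ell$,

$$
|{\uparrow}k|^2=|k|^2/\alpha_\ell,\qquad |{\downarrow}k|=|k| .
$$

The signals are $x_1=\mathbf x_0$ and $x_{\ell+1}={\uparrow}x_\ell+\sigma_\ell\boldsymbol\xi^{(\ell)}$.

The identities (10) are exact at finite width. The estimator of Step 1 therefore computes formal combinations of symbols with at most $n+L$ arrows. This is a fixed finite set, and its normalized Gram matrix at each level converges to a positive diagonal matrix. With probability tending to one, the actual error is thus at least $1-\delta$ times the formal error, *simultaneously for all coefficients*.

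Deleting the symbols that originate in a seed is an orthogonal projection. It commutes with (10) and fixes every $x_\ell$. It remains to bound the formal error when there are no seeds.

**<u>Step 3</u>: Bound the formal error.** For $1\le\ell\le L$, we maintain a subspace $P_\ell$ of formal vectors at level $\ell$, and a subspace $Q_\ell$ of pairs $(\mu,q)$ with $\mu\in\mathbb R$ and $q$ at level $\ell+1$. Both are initially zero. Put $P_0=\{0\}$ and $Q_{L+1}=\mathbb R\times\{0\}$. For $1\le\ell\le L+1$, define

$$
\tilde K_\ell=\big\{(\mu,\ {\uparrow}p+\mu x_\ell+{\downarrow}q):\ p\in P_{\ell-1},\ (\mu,q)\in Q_\ell\big\},
$$

and let $K_\ell$ be the space of second components. A request $\mathsf F_\ell$ replaces $P_\ell$ by $K_\ell$. A request $\mathsf B_\ell$ replaces $Q_\ell$ by $\tilde K_{\ell+1}$. By induction, all these spaces grow, and we always have $P_\ell\subseteq K_\ell$ and $Q_\ell\subseteq\tilde K_{\ell+1}$.

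Every vector known at level $\ell$ lies in $K_\ell$. This is true initially, since $\mathbf y=x_{L+1}\in K_{L+1}$. It is preserved by both kinds of request:

- If $k={\uparrow}p+\mu x_\ell+{\downarrow}q\in K_\ell$, then $\mathbf H^{(\ell)}k={\uparrow}k+q/\alpha_\ell$. This lies in $K_{\ell+1}$ after $\mathsf F_\ell$.
- If $k={\uparrow}p+\mu x_{\ell+1}+{\downarrow}q\in K_{\ell+1}$, then $\mathbf H^{(\ell)\top}k=p+(\mu x_\ell+{\downarrow}k)$. This lies in $K_\ell$ after $\mathsf B_\ell$.

Run (3) in the same order. We claim that at all times

$$
|\nu x_\ell+p|^2\ge\nu^2\alpha_\ell V_\ell\quad(p\in P_\ell,\ \nu\in\mathbb R),\qquad
|q|^2\ge\mu^2\Sigma_\ell\quad((\mu,q)\in Q_\ell), \tag{11}
$$

with the convention $0\cdot\infty=0$. These hold initially. If they hold at some time, then for $(\mu,k)\in\tilde K_\ell$ orthogonality gives

$$
|\nu x_\ell+k|^2\ge(\nu+\mu)^2(V_{\ell-1}+\sigma_{\ell-1}^2)+\mu^2\Sigma_\ell . \tag{12}
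$$

Taking $\nu=0$ shows that $\mathsf B_{\ell-1}$ preserves (11). Minimizing the right side over $\mu$ shows that $\mathsf F_\ell$ preserves it. At the end, (12) with $\ell=1$ and $\nu=-1$ bounds the formal error below by $(1+1/\Sigma_1)^{-1}=\mathcal E(w)$. This proves Proposition 2. ∎

**<u>Step 4</u>: Prove a dissipation inequality.** Consider the product network, and suppose that an $n$-product estimator reaches $\varepsilon$. There are finitely many orders of length at most $n$. By Proposition 2, one of them has $\mathcal E(w)\le\varepsilon$.

Run this order from the smaller initial state

$$
V_\ell=u^\ell,\qquad\Sigma_\ell=\frac{u^\ell}{1-u}\qquad(1\le\ell\le L),
$$

keeping $V_0=1$ and $\Sigma_{L+1}=0$. By monotonicity, it still ends with $\Sigma_1/(1+\Sigma_1)\le\varepsilon$. Define

$$
g_\ell=\log\Big(1+\frac{\Sigma_\ell}{V_{\ell-1}}\Big),\qquad d_\ell=\log\frac{\Sigma_\ell}{V_\ell},\qquad
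\Phi=\sum_{\ell=1}^L\big(g_\ell-d_\ell+1-e^{-d_\ell}\big).
$$

The function $\Phi$ is a form of the replica potential of [2]. We show that the interlacing

$$
-\log(1-u)\ge g_1\ge d_1\ge g_2\ge\dots\ge g_L\ge d_L\ge g_{L+1}=0 \tag{13}
$$

is preserved. It holds initially, when $g_\ell=d_\ell=-\log(1-u)$ for all $\ell\le L$.

The update $\mathsf F_\ell$ multiplies $V_\ell$ by $e^{-\Delta}$, where $\Delta=g_\ell-d_\ell\ge0$. Perform it continuously, using the factor $e^{-s}$ for $0\le s\le\Delta$. Only $d_\ell$ and $g_{\ell+1}$ move, at rates $1$ and $1-e^{-g_{\ell+1}}$. Thus $d_\ell$ rises to $g_\ell$, while the gap $d_\ell-g_{\ell+1}$ grows at rate $e^{-g_{\ell+1}}\ge1-u$. So (13) persists, and

$$
\frac{d\Phi}{ds}=-(e^{-g_{\ell+1}}-e^{-d_\ell})\le-(1-u)(d_\ell-g_{\ell+1})\le-(1-u)^2s .
$$

The update $\mathsf B_\ell$ multiplies $\Sigma_\ell$ by $e^{-\Delta}$, where $\Delta=d_\ell-g_{\ell+1}\ge0$. Now only $d_\ell$ and $g_\ell$ move, at rates $-1$ and $-(1-e^{-g_\ell})$. Thus $d_\ell$ falls to $g_{\ell+1}$, while the gap $g_\ell-d_\ell$ grows at rate $e^{-g_\ell}\ge1-u$. Again (13) persists, and

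$$
\frac{d\Phi}{ds}=-(e^{-d_\ell}-e^{-g_\ell})\le-(1-u)^2s .
$$

Each update therefore lowers $\Phi$ by at least $(1-u)^2\Delta^2/2$. Initially $\Phi=Lu$, and (13) implies $\Phi\ge0$. Summing over the updates,

$$
\sum_j\Delta_j^2\le\frac{2Lu}{(1-u)^2}. \tag{14}
$$

**<u>Step 5</u>: Count the updates.** At the end, $1-e^{-g_1}\le\varepsilon$. By (13),

$$
\frac{\Sigma_{\ell+1}}{\Sigma_\ell}=(e^{g_{\ell+1}}-1)e^{-d_\ell}\le1-e^{-g_{\ell+1}}\le\varepsilon .
$$

Hence $V_\ell\le\Sigma_\ell\le\varepsilon^\ell/(1-\varepsilon)$. The sum of the $\Delta_j$ is the total decrease of $\log\prod_\ell V_\ell\Sigma_\ell$. Since $1-u\le(1-\varepsilon)^2$,

$$
\sum_j\Delta_j\ge\sum_{\ell=1}^L\Big(2\ell\log\frac u\varepsilon+\log\frac{(1-\varepsilon)^2}{1-u}\Big)\ge L(L+1)\log\frac u\varepsilon . \tag{15}
$$

The Cauchy–Schwarz inequality gives $n\ge(\sum_j\Delta_j)^2/\sum_j\Delta_j^2$. With (14) and (15), this is the lower bound in (9). The two special cases follow from $u=2\varepsilon-\varepsilon^2$ and $u=e^2\varepsilon$.

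For the upper bound, $\mathcal E(\infty)=0$ by Theorem 2. By Theorem 1, $T=\lceil c_1/\varepsilon\rceil-L\le c_1/\varepsilon$ iterations reach $\varepsilon$. Each iteration uses $2L$ products. ∎

**<u>Step 6</u>: Treat access through $\mathbf A$.** Steps 1 and 2 apply to requests with $\mathbf A$ and $\mathbf A^\top$, each of which counts as $L$ formal products. Once the seeds are deleted, the formal error vector is $p(\mathbf A^\top\mathbf A)\mathbf x_0$, where $p(0)=1$ and $\deg p\le T$. Conversely, every such polynomial is realized by an estimator.

The spectral distribution of $\mathbf A^\top\mathbf A$ converges to the Fuss–Catalan law of order $L$ [16], and its norm stays bounded. Writing $v$ for the density of this law, we obtain

$$
\lambda_T=\min_{\deg p\le T,\ p(0)=1}\int p(\lambda)^2v(\lambda)\,d\lambda .
$$

The density is supported on $[0,\Lambda]$, where $\Lambda=(L+1)^{L+1}/L^L$. By [17, Theorem 3.3], it has the parametrization

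$$
\lambda=\frac{\sin^{L+1}((L+1)\theta)}{\sin\theta\,\sin^L(L\theta)},\qquad
v(\lambda)=\frac{\sin^2\theta\,\sin^{L-1}(L\theta)}{\pi\sin^L((L+1)\theta)},\qquad 0<\theta<\frac\pi{L+1},
$$

in which $\lambda$ decreases with $\theta$. With $\beta=1/(L+1)$, this gives

$$
\lambda^{1-\beta}v(\lambda)=\frac{\sin\theta}\pi\Big(\frac{\sin\theta}{\sin L\theta}\Big)^\beta .
$$

In this range, $\sin\theta\le\sin L\theta\le L\sin\theta$. It follows that $v(\lambda)\le\beta\lambda^{\beta-1}$ on $(0,\Lambda)$.

At $\theta=\pi/(2L+1)$ we have $\lambda=\sin L\theta/\sin\theta\ge1$. So $\lambda\le1$ implies $\theta\ge\pi\beta/2$, and hence $\sin\theta\ge\sqrt2\,\beta$. Since $L^{-\beta}\ge e^{-1/e}$, we get $v(\lambda)\ge\frac14\beta\lambda^{\beta-1}$ on $(0,1]$.

The classical Müntz distance formula [18] gives

$$
\min_{\deg p\le T,\ p(0)=1}\int_0^1p(\lambda)^2\beta\lambda^{\beta-1}d\lambda=\prod_{k=1}^T\Big(1+\frac\beta k\Big)^{-2}.
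$$

Because $(\frac{k+1}k)^\beta\le1+\frac\beta k\le(\frac{2k+1}{2k-1})^\beta$, this product lies between $(2T+1)^{-2\beta}$ and $(T+1)^{-2\beta}$. Rescaling $[0,1]$ to $[0,\Lambda]$ multiplies the minimum by $\Lambda^\beta=\beta^{-\beta}(1-\beta)^{-(1-\beta)}\le2$. This proves part (a).

**<u>Step 7</u>: Treat one layer at a time.** While layer $\ell$ is being processed, $V_{\ell-1}=1$ and $\Sigma_{\ell+1}$ is fixed. For $\ell=L$, each backward update raises $1/\Sigma_L$ by at most one, so $\Sigma_L\ge1/n$.

For $\ell<L$, put $r=\sqrt{\Sigma_{\ell+1}}$, the case $r=\infty$ being trivial. The inequalities $\Sigma_\ell\ge r$ and $V_\ell\ge r/(1+r)$ hold initially. Both updates preserve them, since $r/(1+r)+r^2\ge r$. Hence $\Sigma_1\ge n^{-2^{1-L}}$, and $\mathcal E(w)\ge\frac12n^{-2^{1-L}}$. Proposition 2 gives part (b). ∎

## V. Numerical Examples

Both examples concern the product network. They evaluate the formulas above and are not simulations.

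In Example 1, $L=2$. The first row of Table I comes from (3). The second comes from Step 6 of Section IV-B and the Fuss–Catalan moments $1,1,3,12,55,273,1428$. ML-GAMP beats every estimator restricted to $\mathbf A$ and $\mathbf A^\top$ from the second iteration onward in this table.

**Table I. Limiting errors for two layers**

| | $T=1$ | $T=2$ | $T=3$ | $T\to\infty$ |
|---|---|---|---|---|
| ML-GAMP | $2/3$ | $16/31\approx0.516$ | $1632/3833\approx0.426$ | $\sim3/T$ |
| Best use of $\mathbf A,\mathbf A^\top$ | $2/3$ | $11/21\approx0.524$ | $85/193\approx0.440$ | $\asymp T^{-2/3}$ |

In Example 2, $\varepsilon=0.01$. Table II evaluates Theorems 3 and 4, counting a product with $\mathbf A^\top$ as $L$ products. These counts refer to the limit of infinite width.

**Table II. Products needed to reach error 0.01**

| | $L=2$ | $L=5$ | $L=10$ |
|---|---|---|---|
| Any estimator, at least | $417$ | $4.1\times10^3$ | $2.8\times10^4$ |
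| ML-GAMP, at most | $1200$ | $1.5\times10^4$ | $1.1\times10^5$ |
| Through $\mathbf A,\mathbf A^\top$, at least | $124$ | $3.9\times10^4$ | $2.4\times10^8$ |
| One layer at a time, at least | $2500$ | $10^{27}$ | $10^{869}$ |

## VI. Conclusions

In every Gaussian network, $O(L^2/\varepsilon)$ iterations bring ML-GAMP within $\varepsilon$ of its limiting error. In invertible networks, its error is asymptotic to $L(L+1)/(2JT)$. In the product network, no estimator improves on its $O(L^3/\varepsilon)$ matrix–vector products by more than an absolute constant factor for $\varepsilon\le1/2$. For fixed $\varepsilon<1/4$, collapsing that network into one matrix costs exponentially many products in $L$, and treating its layers one at a time costs doubly exponentially many.

We have not determined the optimal constant in Theorem 3. The lower bounds are proved only for linear networks, and all results take the widths to infinity before the number of products.
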